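# Multi-objective Reinforcement Learning with Many Objectives: Near-Optimal Approximation of Expected Scalarized Cost in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-objective Markov Decision Processes (MOMDPs) in which the number $d$ of objectives is part of the input. The goal is to minimize the expected norm of the cost vector accumulated in one episode. For every fixed $\delta>0$, we give a polynomial-time algorithm with approximation ratio $O(\log^{2+\delta}d)$ for every monotone symmetric norm, and $O(\log^{1-1/p+\delta}d)$ for the $\ell_p$ norm with fixed $p>1$. The ratios do not depend on the number of states, the number of actions, or the horizon. Transitions and costs may both be stochastic. By known hardness results, the exponent $2$ is optimal for the egalitarian objective and the exponent $1-1/p$ is optimal for every integer $p\ge2$. Polylogarithmic ratios previously required quasi-polynomial time, even in deterministic environments.

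## 1 Introduction

An agent acting in a Markov Decision Process often serves many parties at once. Its performance in an episode is then a vector, and fairness is expressed by a nonlinear function of that vector. The expectation of this function is the *expected scalarized return* (ESR). Peng, Tian and Fain [1] approximate the optimal ESR by dynamic programming over accumulated reward vectors. Their running time is exponential in the number $d$ of objectives, and they leave large $d$ and stochastic rewards as open directions.

**Motivation.** Suppose a shuttle with $d$ passengers chooses among $d+1$ routes. Route $i\le d$ delays only passenger $i$, by one hour. The last route delays everyone by $2/d$ hours. Minimizing the total delay selects one of the first $d$ routes, and minimizing the largest *expected* delay randomizes over them. Either way, someone loses an hour on every trip, which is $d/2$ times more than necessary. The two standard tractable criteria can therefore be very poor when $d$ is large.

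With many objectives, it also matters how the error is measured. Consider one state, one action for each set of a set cover instance, and the indicator vector of that set as the reward. The optimal egalitarian or Nash welfare over $T$ steps is positive exactly when $T$ sets cover the universe. So these welfare values have no polynomial-time multiplicative approximation unless $\mathrm P=\mathrm{NP}$. We instead measure *costs*, such as delay, damage, or shortfall from full reward.

**Contributions.** We determine how well the expected norm of the cost can be approximated in polynomial time, up to a factor $\log^\delta d$, for the norms below.

| Norm | Our ratio (Theorem 2) | Hardness, even for deterministic MOMDPs [11] |
|---|---|---|
| Egalitarian, $\ell_\infty$ | $O(\log^{2+\delta}d)$ | $\log^{2-\delta}d$ |
| $\ell_p$, fixed $p>1$ | $O(\log^{1-1/p+\delta}d)$ | $\log^{1-1/p-\delta}d$ for integer $p$ |

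The first upper bound holds for every monotone symmetric norm. To obtain these results, we (i) reduce the problem to keeping the expected *remaining* cost small at every moment, (ii) solve that problem by a multiscale form of value iteration, and (iii) extend the guarantee to unknown models. Step (ii) is the main contribution.

## 2 Related Work

Fan et al. [2] and Peng et al. [1] study ESR with fairness objectives. Siddique et al. [3] apply generalized Gini welfare to *expected* returns, and Mutti et al. [4] show that this type of criterion can differ greatly from its single-episode counterpart. McMahan [5] approximates a broad class of constrained MDPs. The guarantees of [1, 5] take polynomial time for a constant number of objectives or constraints.

In a deterministic environment, our problem is shortest path with vector costs. It has an approximation scheme for constant $d$ [6]. For general $d$ and the $\ell_\infty$ norm, the known polynomial-time ratios on $n$-vertex graphs are $\tilde O(\sqrt n)$ [7] and $O(n^\epsilon\log d)$ [10]. In quasi-polynomial time, Li, Xu and Zhang [8] obtain $O(\log n\log d)$, and Makarychev, Ovsiankin and Tani [9] obtain $O(p\log^{1-1/p}n)$ for integer $p$. Non-integer $p$ is studied in [12]. Carlson, Makarychev and Mosenzon [11] prove nearly matching hardness. We attain these exponents, up to $\delta$, in polynomial time, with $d$ in place of $n$, and in stochastic environments.

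Rohwedder and Zenklusen [13] treat a different nonlinear objective in stochastic MDPs, namely submodular reward. They obtain $O(\log T)$ in quasi-polynomial time and $O(T^\epsilon)$ in polynomial time. Gan and Mandal [14] study constraints on expected values conditioned on the history.

Several of our ingredients are familiar. Bounds on conditional expected cost drive the rounding in [8, 10]. Storing a few policies together with their value vectors is the idea of point-based value iteration [15]. Steep convex potentials and doubling come from online load balancing [16]. Lemma 1 is a discrete form of Khasminskii's lemma [17], and Lemma 3 adapts Seymour's region growing [18]. Our treatment of symmetric norms uses sorted profiles as in Chakrabarty and Swamy [19]. The new step is to linearize a constant fraction of the potential at each of many distance scales, sharing each linearization among nearby states.

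## 3 Preliminaries

An MOMDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a start state $s_1$, transition probabilities, and a horizon $T$. A *node* is a pair $w=(s,t)$, and it is *terminal* if $t=T+1$. Every nonterminal node has a nonempty set of available actions. Action $a$ at $w$ has cost $c(w,a)\in\mathbb Q_{\ge0}^d$, where $d\ge2$. Policies may be randomized and history-dependent. Writing $C$ for the total cost of an episode, we define
$$\mathrm{OPT}=\min_\pi\ \mathbb E^\pi\|C\|.$$
By backward induction on histories, a deterministic policy attains the minimum.

Costs may depend on time, so discounting is included. Random costs with explicitly given finite support are also included: insert an intermediate state for each outcome and charge the realized cost there.

For rewards $R(s,a)\in[0,1]^d$ as in [1], take $c=\gamma^{t-1}(\mathbf 1-R(s,a))$. Let $W$ be a generalized Gini welfare function, which applies nonincreasing nonnegative weights to the returns sorted from worst to best. Egalitarian welfare is one example. The welfare of an episode is then $W_{\max}-\|C\|$, where $W_{\max}$ is the welfare of full reward and the norm applies the same weights to the costs sorted from largest to smallest. Our ratio applies to the gap $W_{\max}-\mathrm{ESR}$.

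**Assumptions.** All data are rational, and $n$ is the input size with $T$ in unary. The norm is monotone and invariant under permutations of coordinates. It gives each standard basis vector norm $1$, and it can be evaluated to within one percent in polynomial time. Inequalities between vectors are coordinatewise.

## 4 Modeling Policies by Remaining Cost

We cannot afford to enumerate accumulated cost vectors. We instead summarize a policy by its expected remaining cost. We first do this in a simpler problem, where the agent may quit at any time for a fee.

**Definition 1.** A *capped instance* is an acyclic MDP on $N$ nodes, with a cost in $[0,1]^D$ for each action and a *fee* $\Phi(w)\in\mathbb Q$ for each node. A node may have no actions. We call the $D$ coordinates *counters*.

**Definition 2.** A *plan* at $w$ is built in finitely many steps by the following rules. Each plan has an expected fee $J$ and an expected cost vector $V$.

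1. *Quit.* Then $(J,V)=(\Phi(w),0)$.
2. *Take action $a$, then follow a plan $P(w')$ at the successor $w'$.* Then $J=\mathbb E\,J(P(w'))$ and $V=c(w,a)+\mathbb E\,V(P(w'))$.
3. *Toss a fair coin between two plans $P,Q$ at $w$.* This plan, written $\operatorname{mix}(P,Q)$, has the average of their pairs $(J,V)$.

Plans are stored with pointers to the plans they use.

**Parameters.** Fix an integer $b\ge2$, which trades running time against accuracy. Set
$$L=\lceil\log_2 3D\rceil,\quad m=1+\lceil\log_bL\rceil,\quad B=16^m,\quad \theta=10^{-5}B^{-4},\quad \beta=2L/\theta .$$
Thus $\beta=O(L^{1+16/\log_2b})$. A plan is *safe* if it and every plan used within it satisfy $V\le(\beta+1)\mathbf 1$. Safety involves only expectations, but it controls the realized cost. All proofs are in the appendix.

**Lemma 1 (Realized cost of a safe plan).** *Let $Y$ be the total cost of a safe plan, and let $\eta=1/(4(\beta+1))$. Then $\mathbb E\,e^{\eta Y_i}\le1+2\eta\,\mathbb EY_i$ for every $i$, and $\mathbb E\max_iY_i\le L/\eta$.*

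We compare our plans with policies whose expected remaining cost is always at most $1$.

**Definition 3.** A *benchmark* is a finite rooted tree of histories $\tau$, each located at a node $w_\tau$. A history that is not a leaf is *live*. A live history has an action, with cost $c_\tau$, and one child $\tau'$ for each possible successor. The expected cost $V^*(\tau)$ from $\tau$ until a leaf must satisfy $V^*(\tau)\le\mathbf 1$ for every $\tau$.

Expectations over $\tau'$ below are over the children of $\tau$.

## 5 Computing Near-Optimal Policies

### 5.1 Multiscale Value Iteration

A natural approach is value iteration on $J+\rho\Psi(V)$ for a steep convex function $\Psi$. The difficulty is that the gradient of $\Psi$ changes from node to node. The benchmark may use each counter just when that counter is expensive.

Replacing $\Psi$ by a tangent fixes the prices, but one tangent per node at each level of a recursion takes quasi-polynomial time. We replace only one twelfth of the remaining $\Psi$ term at each level, and we share each tangent within a ball of nodes. The curvature of $\Psi$ makes the loss from sharing small. It also gives a larger gain whenever the benchmark leaves the ball.

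For $v\ge0$, let $x(v)=(1+v/\beta)^L$. For $V,Z\in\mathbb R^D_{\ge0}$, define
$$\omega(V)_i=x(V_i)^2,\qquad \Psi(V)=\sum_ix(V_i)^2,\qquad \operatorname{dist}(V,Z)^2=\sum_i\big(x(V_i)-x(Z_i)\big)^2,$$
and the truncated tangent
$$G_Z(V)=\sum_i\max\Big\{x(Z_i)^2+2x(Z_i)x'(Z_i)(V_i-Z_i),\ -x(Z_i)^2\Big\}.$$
When a plan is an argument of one of these functions, it stands for its vector $V$.

**Lemma 2 (Properties of the potential).** *The functions $\Psi$ and $G_Z$ are convex. For all $V,Z\ge0$ and $c\in[0,1]^D$:*

- *(a) $\Psi\big(\frac{V+Z}2\big)\le\frac12\Psi(V)+\frac12\Psi(Z)-\frac14\operatorname{dist}(V,Z)^2$.*
- *(b) $\operatorname{dist}(V,Z)^2\le\Psi(V)-G_Z(V)\le3\operatorname{dist}(V,Z)^2$.*
- *(c) $G_Z(V+c)-G_Z(V)\le\theta\langle\omega(Z),c\rangle$ and $\Psi(V+c)-\Psi(V)\le2\theta\langle\omega(V),c\rangle$.*

The next lemma chooses the balls. There may be many of them, but few can be large. Let $\kappa=\lceil N^{1/L}\rceil$.

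**Lemma 3 (Covering).** *Let $U$ be a nonempty set of nodes with plans $Q(w)$, and let $\sigma>0$. In polynomial time we can find balls*
$$U'=\{w\in U:\operatorname{dist}(Q(w),Z')\le\sigma'\},$$
*each with a center $Z'\in\{V(Q(w)):w\in U\}$ and a radius $\sigma'\in[\sigma/B^2,\sigma/B]$, such that:*

- *(a) every $w\in U$ has a* home *ball with $\operatorname{dist}(Q(w),Z')\le\sigma'/8$;*
- *(b) $\sum|U'|^b\le m\kappa|U|^b$, where the sum is over all the balls.*

**Algorithm 1: Multiscale Value Iteration, $\mathrm{MSVI}(U,P,\Lambda,\rho,Z,\sigma)$.**

*Require:* a plan $P(w)$ at every node, a convex function $\Lambda$, a weight $\rho>0$, and $\operatorname{dist}(P(w),Z)\le\sigma$ for all $w\in U$. The call evaluates plans by
$$\Theta=J+\Lambda(V)+\rho\Psi(V).$$

*Subroutine* $\operatorname{clip}_w(H)$: If $\Theta(H)>\Theta(P(w))$, return $P(w)$. Otherwise, while $\operatorname{dist}(H,P(w))>\sigma$, replace $H$ by $\operatorname{mix}(P(w),H)$. Return $H$.

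1. Set $Q\gets P$.
2. If $\sigma\le1$, process the nodes $w\in U$ that have actions, in reverse topological order:
   - Let $H$ minimize $\Theta$ among the plans that take one action at $w$ and then follow $Q$.
   - Set $Q(w)\gets\operatorname{clip}_w(H)$.
3. If $\sigma>1$, repeat the following round $5B^4$ times:
   - Apply Lemma 3 to $U$, $Q$ and $\sigma$.
   - For each ball, compute $Q'\gets\mathrm{MSVI}\big(U',Q,\Lambda+\frac\rho{12}G_{Z'},\frac{11\rho}{12},Z',\sigma'\big)$.
   - After all these calls return, set $Q(w)\gets\operatorname{clip}_w\big(\operatorname{mix}(Q(w),Q'(w))\big)$ for each $w\in U$, using the $Q'$ of its home ball.
4. Return $Q$.

To run MSVI *with tolerance* $\Gamma>0$, we call it with $U$ the set of all nodes, every $P(w)$ equal to quitting, $\Lambda=0$, $\rho=16\Gamma/D$, $Z=0$ and $\sigma=\sqrt D$.

**Lemma 4 (Safety and runtime).** *Every plan that MSVI constructs is safe. The running time is $N^b$ times a polynomial in the input size.*

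For the approximation guarantee, we attach a vector $y$ to each call. It is $0$ in the top call, and a child call has $y'=y+\frac{\theta\rho}{12}\omega(Z')$. Lemma 2(c) gives $\Lambda(V+c)-\Lambda(V)\le\langle y,c\rangle$. The *price* and *gain* of a call are
$$\bar y=y+18\theta\rho\,\omega(Z),\qquad g=\rho\sigma^2/16.$$
Fix a benchmark. A history $\tau$ is *open* for a call if it is live and $w_\tau\in U$.

**Lemma 5 (Comparison with the benchmark).** *Consider any call. Suppose a real function $M$ on histories satisfies*
$$M(\tau)\ge\langle\bar y,c_\tau\rangle+\mathbb E\,M(\tau')\quad\text{for live }\tau,\tag{C1}$$
$$M(\tau)\ge\Theta(P(w_\tau))+4\theta\rho\operatorname{dist}(P(w_\tau),Z)^2-g\,\mathbb 1[\tau\text{ open}]\quad\text{for all }\tau.\tag{C2}$$
*Then the output satisfies $\Theta(Q(w_\tau))\le M(\tau)+g/B^2$ for all $\tau$.*

Applying this to the top call gives the guarantee that we use from here on.

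**Theorem 1 (Guarantee of MSVI).** *MSVI with tolerance $\Gamma$ returns safe plans $Q(w)$ with the following property. Take any benchmark and any function $M$ such that $M(\tau)\ge\mathbb E\,M(\tau')$ for live $\tau$, and $M(\tau)\ge\Phi(w_\tau)-\Gamma\,\mathbb 1[\tau\text{ live}]$ for all $\tau$. Then, for all $\tau$,*
$$J(Q(w_\tau))\le M(\tau)+\Gamma/4.$$

### 5.2 From Counters to Norms

We divide an episode into stages with doubling budgets. In each stage, counters certify that the norm of the cost stays near the budget.

**Definition 4.** A *stage model* for budget $\lambda$ is a capped instance, with fees still to be chosen, that simulates the MOMDP. Each of its nodes lies over an MOMDP node, and each MOMDP node has a designated *entry* node over it. An action either moves deterministically to another node over the same MOMDP node, or executes an MOMDP action and moves to a node over the resulting successor. Nodes over terminal nodes have no actions. The model has *quality* $\alpha\ge1$ if two conditions hold.

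- *Completeness.* For every deterministic policy and each of its histories, some benchmark rooted at the corresponding entry node executes that policy. It stops exactly when the episode ends or the next action would leave the episode's accumulated cost with norm above $\lambda$.
- *Soundness.* For every safe plan at an entry node, the total MOMDP cost of the executed actions has expected norm at most $\alpha\lambda$.

**Lemma 6 (Stage models).** *For every $\lambda>0$, we can build in polynomial time a stage model with $\mathrm{poly}(n)$ nodes, $D=O(d\log d)$ counters and quality $O(\beta L)$. For the $\ell_p$ norm with fixed rational $p>1$, we can obtain quality $O(\beta^{1-1/p})$.*

Running MSVI once per stage now gives the main result.

**Theorem 2 (Approximation guarantee).** *Fix $\delta>0$. A deterministic polynomial-time algorithm computes an efficiently executable randomized policy $\hat\pi$ and a number $A$ such that*
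$$\mathrm{OPT}\ \le\ \mathbb E^{\hat\pi}\|C\|\ \le\ A\ \le\ O(\log^{2+\delta}d)\cdot\mathrm{OPT}.$$
*For the $\ell_p$ norm with fixed rational $p>1$, the factor improves to $O(\log^{1-1/p+\delta}d)$.*

As a concrete example, consider shortest path with vector costs in a directed graph. Take the number of vertices as the horizon, add a free loop at the target, and allow only arcs after which the target can still be reached in time. The policy $\hat\pi$ samples a walk to the target, and deleting cycles does not increase its cost. Theorem 2 thus gives these ratios, in expectation, for robust and $\ell_p$ shortest path.

This example also shows that the exponents are optimal. Assume $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{DTIME}(2^{n^\epsilon})$. Carlson et al. [11, Theorems 1.3 and 1.4] rule out deterministic polynomial-time algorithms for shortest path instances of size $n$ with ratio
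$$c_0\,\frac{\log^2n}{(\log\log n)^4}\ \text{ for }\ell_\infty,\qquad c_0\,p\left(\frac{\log n}{(\log\log n)^2}\right)^{1-1/p}\text{ for fixed integer }p\ge2,$$
where $c_0>0$ is a constant. Their proofs are gap reductions, so they also apply to computing an estimate such as $A$. Since $d\le n$, neither exponent in Theorem 2 can be lowered below $2$ or $1-1/p$, respectively, for these norms.

## 6 Learning an Unknown Model

As in [1], the planner can be combined with the exploration method of Kearns and Singh [20]. Suppose the transition probabilities and the deterministic costs $c(s,a)\in[0,1]^d$ are unknown. The agent runs episodes from $s_1$ and observes its states and costs.

**Theorem 3 (Unknown model).** *Let $\alpha$ be the applicable ratio in Theorem 2, and let $\epsilon,\phi\in(0,1)$. Using time and episodes polynomial in $n$, $1/\epsilon$ and $\log(1/\phi)$, the agent can find, with probability at least $1-\phi$, a policy with $\mathbb E\|C\|\le\alpha\cdot\mathrm{OPT}+\epsilon$.*

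## 7 Conclusion and Future Work

The expected norm of an episode's cost can be approximated in polynomial time with any number of objectives. The loss depends only on $d$, and its exponent is optimal for the egalitarian objective and for integer $\ell_p$ norms. Stochastic transitions and costs do not change these exponents.

The results are theoretical. The running time is $n^{2^{O(1/\delta)}}$, the constants are large, and we have run no experiments. Taking $b$ of order $\log d$ removes $\delta$ in time $n^{O(\log d)}$, and it is open whether polynomial time suffices for this. Since the ratios are independent of the number of states, a natural next step is to obtain them with function approximation.

# Appendix

## A Proofs for Capped Instances

### A.1 Proof of Lemma 1

We prove $\mathbb E\,e^{\eta Y_i}\le1+2\eta V_i$ by induction on the construction of the plan. It holds for quitting and is preserved by mixing.

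For an action with cost $c$, let $\bar V_i\le\beta+1$ be the mean of $V_i$ over the continuation plans. We have $e^{\eta c_i}\le1+\frac54\eta c_i$ and $1+2\eta\bar V_i\le\frac32$. Therefore
$$\mathbb E\,e^{\eta Y_i}\le e^{\eta c_i}(1+2\eta\bar V_i)\le1+2\eta(\bar V_i+c_i).$$
Jensen's inequality then gives $\eta\,\mathbb E\max_iY_i\le\ln\sum_i\mathbb E\,e^{\eta Y_i}\le\ln(3D/2)\le L$. ∎

### A.2 Proof of Lemma 2

On $[0,\infty)$, the function $x$ is at least $1$, increasing, convex and log-concave. Hence $\Psi$ is convex. The function $G_Z$ is a sum of maxima of affine functions, so it is convex too.

(a) For scalars $v,z\ge0$,
$$x\big(\tfrac{v+z}2\big)^2\le\Big(\tfrac{x(v)+x(z)}2\Big)^2=\tfrac12x(v)^2+\tfrac12x(z)^2-\tfrac14\big(x(v)-x(z)\big)^2 .$$

(b) Fix $i$, and put $u=x(V_i)/x(Z_i)$ and $s=x'(Z_i)(V_i-Z_i)/x(Z_i)$. Log-concavity and convexity give $\ln u\le s\le u-1$. After division by $x(Z_i)^2$, coordinate $i$ contributes $(u-1)^2$ to $\operatorname{dist}^2$ and
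$$\min\{u^2-1-2s,\ u^2+1\}$$
to $\Psi-G_Z$. Both terms of the minimum are at least $(u-1)^2$.

For the upper bound, if $u\le1/3$ then $u^2+1\le10/9\le3(u-1)^2$. Otherwise consider $f(u)=(u-1)^2-(u-1-\ln u)$. Its derivative is $(u-1)(2-1/u)$, and $f(1)=0$ and $f(1/3)=10/9-\ln3>0$. So $f\ge0$ on $[1/3,\infty)$, and
$$u^2-1-2s\le(u-1)^2+2(u-1-\ln u)\le3(u-1)^2 .$$

(c) We have $2x'/x\le2L/\beta=\theta$. So the slope of $G_Z$ in coordinate $i$ is at most $\theta\,\omega(Z)_i$. Also $x(V_i+c_i)^2\le e^{\theta c_i}x(V_i)^2\le(1+2\theta c_i)x(V_i)^2$. ∎

### A.3 Proof of Lemma 3

Measure the distance between nodes by the distance between their plans. For $0\le i\le m$, let $r_i=\sigma/(16^iB)$, and let $f_i(w)$ be the fraction of $U$ within distance $r_i$ of $w$.

Every $w$ has an index $i\in\{1,\dots,m\}$ with $f_{i-1}(w)^b\le\kappa f_i(w)$. Otherwise $f_1(w)<1/\kappa$ and $f_i(w)<f_{i-1}(w)^b$ for all $i$. This would give
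$$f_m(w)<\kappa^{-b^{m-1}}\le\kappa^{-L}\le1/N,$$
which is impossible because $w$ itself is counted. Assign each node one such index.

For each $i$, greedily choose a maximal set of nodes of index $i$ with pairwise distances greater than $2r_i$. Around each chosen node $z$, output the ball of radius $\sigma'=r_{i-1}\in[\sigma/B^2,\sigma/B]$. By maximality, each node of index $i$ is within $2r_i=\sigma'/8$ of a chosen node. This proves (a).

The balls of radius $r_i$ around the chosen nodes are disjoint. Hence $\sum_zf_{i-1}(z)^b\le\kappa\sum_zf_i(z)\le\kappa$. Summing over $i$ proves (b). ∎

### A.4 Proof of Lemma 4

*Safety.* Throughout a call, $Q(w)$ is within distance $\sigma$ of $P(w)$. Radii shrink by a factor of at least $B$ at each level. So every plan stored as some $Q(w)$ is within distance $2\sqrt D$ of the zero vector. Thus $x(V_i)\le1+2\sqrt D\le2^L$, which gives $V_i\le\beta$. Every other constructed plan is one action followed by stored plans, or a mixture of earlier plans. All constructed plans therefore have $V\le(\beta+1)\mathbf 1$.

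*Number of calls.* The recursion has depth at most $h=\lceil\log_B\sqrt D\rceil\le L$. By Lemma 3(b) and induction, a call on $U$ with at most $j$ levels below it generates at most $(10B^4m\kappa)^j|U|^b$ calls, including itself. We have $10B^4m\le B^6$, $B^h\le B\sqrt D$, $B\le256L^4$ and $\kappa^h\le2^LN$. So there are $N^{b+1}D^{O(1)}$ calls.

*Work per call.* On $[0,\beta+1]$, the slope of $x$ is at most $3^L$, and every radius is at least $B^{-2}$. Each iteration of $\operatorname{clip}$ halves the difference between the two cost vectors. It therefore stops after $O(L+\log(\beta D))$ iterations. In particular, the total number of plans is bounded independently of $\Phi$ and $\Gamma$.

Let $q$ be a common denominator of the transition probabilities. After $k$ plans have been built, all pairs $(J,V)$ have a common denominator equal to $(2q)^k$ times that of the costs and fees. Every comparison involves squared distances or values of $\Theta$, which are piecewise polynomials of degree at most $2L$ in these numbers. Thus all arithmetic is exact.

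For the bit lengths, $k$ may be replaced by the nesting depth of the plans. Calls in the same round do not use each other's outputs. The nesting depth is therefore at most $(5B^4)^h\,\mathrm{poly}(N,D)=\mathrm{poly}(N,D)$, and all numbers have polynomial length. ∎

### A.5 Proof of Lemma 5

Lemma 2(a) and the convexity of $\Lambda$ give
$$\Theta(\operatorname{mix}(H,H'))\le\tfrac12\Theta(H)+\tfrac12\Theta(H')-\tfrac\rho4\operatorname{dist}(H,H')^2.\tag{1}$$
Consequently, each iteration of the loop in $\operatorname{clip}_w$ produces a plan of value at most $\Theta(P(w))-\rho\sigma^2/4$. So $\Theta(\operatorname{clip}_w(H))\le\Theta(P(w))$ always, and
$$\Theta(\operatorname{clip}_w(H))\le\max\{\Theta(H),\ \Theta(P(w))-4g\}.$$
Together with (C2), this gives two facts that hold throughout the call:
$$\Theta(Q(w_\tau))\le M(\tau)\quad\text{if $\tau$ is not open},\tag{2}$$
$$\Theta(\operatorname{clip}_{w_\tau}(H))\le\max\{\Theta(H),M(\tau)\}.\tag{3}$$
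We now argue by induction on the recursion.

**Base case: $\sigma\le1$.** We show $\Theta(Q(w_\tau))\le M(\tau)$ by induction from the leaves of the benchmark. By (2), we may assume that $\tau$ is open. The action of $\tau$ is a candidate in Step 2. Jensen's inequality and Lemma 2(c) therefore give
$$\Theta(H)\le\langle y,c_\tau\rangle+\mathbb E\Big[\Theta(Q(w_{\tau'}))+2\theta\rho\langle\omega(Q(w_{\tau'})),c_\tau\rangle\Big].$$
We claim that the bracket is at most $M(\tau')+18\theta\rho\langle\omega(Z),c_\tau\rangle$.

- If $w_{\tau'}\in U$, then $\operatorname{dist}(Q(w_{\tau'}),Z)\le2\sigma\le2$. Since $x\ge1$, we get $\omega(Q(w_{\tau'}))\le9\,\omega(Z)$. The claim follows from the induction hypothesis at $\tau'$.
- If $w_{\tau'}\notin U$, then $Q(w_{\tau'})=P(w_{\tau'})$. Since $c_\tau\le\mathbf 1$,
$$\langle\omega(P(w_{\tau'})),c_\tau\rangle\le2\langle\omega(Z),c_\tau\rangle+2\operatorname{dist}(P(w_{\tau'}),Z)^2 .$$
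The claim follows from (C2), because $\tau'$ is not open.

Now (C1) gives $\Theta(H)\le M(\tau)$, and (3) completes the base case.

**Recursive case: $\sigma>1$.** Let
$$\Delta_r=g\max\{1-r/(5B^4),\ B^{-2}\}.$$
We show that after $r$ rounds, $\Theta(Q(w_\tau))\le M(\tau)+\Delta_r$ for every open $\tau$. For $r=0$ this follows from (C2). For $r=5B^4$, together with (2), it proves the lemma.

Assume the bound after $r$ rounds, and consider any child call in the next round. We mark its parameters with primes. Its objective is $\Theta'=\Theta-\frac\rho{12}(\Psi-G_{Z'})$, and its gain $g'=\frac{11}{192}\rho\sigma'^2$ satisfies
$$\frac{\rho\sigma'^2}{18}\le g'\le\frac{\rho\sigma'^2}{16},\qquad\frac{4g}{5B^4}\le g'\le\frac g{B^2}\le\Delta_r.\tag{4}$$

*Step 1: the price barely increases.* The child's price is $\bar y'=y+\frac{199}{12}\theta\rho\,\omega(Z')$. For each $i$,
$$x(Z'_i)^2\le\tfrac{13}{12}x(Z_i)^2+13\big(x(Z'_i)-x(Z_i)\big)^2 .$$
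Since $\frac{199}{12}\cdot\frac{13}{12}<18$, we obtain $\bar y'\le\bar y+\xi$, where $\xi_i=216\,\theta\rho\,(x(Z_i')-x(Z_i))^2$.

The center $Z'$ is the vector of some $Q(w)$ with $w\in U$, so $\operatorname{dist}(Z',Z)\le2\sigma$. By the choice of $\theta$ and the bound $V^*\le\mathbf 1$,
$$0\le\langle\xi,V^*(\tau)\rangle\le864\,\theta\rho\sigma^2\le\frac{\rho\sigma^2}{108B^4}\le\frac{g'}6.\tag{5}$$

*Step 2: the lemma applies to the child.* Define
$$M'(\tau)=M(\tau)+\langle\xi,V^*(\tau)\rangle+\Delta_r-g'.$$
This satisfies (C1) for the child, because $V^*(\tau)=c_\tau+\mathbb E\,V^*(\tau')$.

The child's input plans are $Q$. Lemma 2(b) and the inequality $\frac1{12}-4\theta\ge\frac1{16}$ give, at every node $w$,
$$\Theta'(Q(w))+4\theta\rho'\operatorname{dist}(Q(w),Z')^2\le\Theta(Q(w))-\tfrac\rho{16}\operatorname{dist}(Q(w),Z')^2 .\tag{6}$$
To verify (C2) for the child, take $w=w_\tau$ and consider three cases.

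- If $\tau$ is not open for the parent, then by (2) and (4) the right side of (6) is at most $M(\tau)\le M'(\tau)$.
- If $\tau$ is open for the parent but not for the child, then $\operatorname{dist}(Q(w),Z')>\sigma'$. The right side is at most $M(\tau)+\Delta_r-g'\le M'(\tau)$.
- If $\tau$ is open for the child, then the right side is at most $M(\tau)+\Delta_r\le M'(\tau)+g'$.

The induction hypothesis, (5) and $B^2\ge6$ now give, for all $\tau$,
$$\Theta'(Q'(w_\tau))\le M'(\tau)+g'/B^2\le M(\tau)+\Delta_r-\tfrac23g'.\tag{7}$$

*Step 3: mixing makes progress.* Let $\tau$ be open for the parent, put $w=w_\tau$, and use the child for the home ball of $w$. By Lemma 2(b) and Lemma 3(a),
$$\begin{aligned}\Theta(Q'(w))&\le\Theta'(Q'(w))+\tfrac\rho4\operatorname{dist}(Q'(w),Z')^2\\&\le\Theta'(Q'(w))+\tfrac\rho2\operatorname{dist}(Q'(w),Q(w))^2+\tfrac{\rho\sigma'^2}{128}.\end{aligned}$$
The last term is at most $g'/6$ by (4). Substitute this bound and (7) into (1). The distance terms cancel, leaving
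$$\Theta\big(\operatorname{mix}(Q(w),Q'(w))\big)\le M(\tau)+\Delta_r-g'/4\le M(\tau)+\Delta_{r+1}.$$
By (3), the bound $M(\tau)+\Delta_{r+1}$ also holds after clipping. ∎

### A.6 Proof of Theorem 1

Safety is Lemma 4. In the top call, $g=\Gamma$, $\bar y=18\theta\rho\mathbf 1$, and every live history is open. Also $\Theta(P(w))=\Phi(w)+\rho D$ and $\operatorname{dist}(P(w),Z)=0$. So the function
$$M(\tau)+\rho D+\langle\bar y,V^*(\tau)\rangle$$
satisfies (C1) and (C2). Since $\Psi\ge D$ and $V^*\le\mathbf 1$, Lemma 5 gives
$$J(Q(w_\tau))\le M(\tau)+18\theta\rho D+\Gamma/B^2=M(\tau)+(288\theta+B^{-2})\Gamma\le M(\tau)+\Gamma/4.\qquad∎$$

## B Proofs for General MOMDPs

### B.1 Proof of Lemma 6

**Common construction.** Let $j^*=\lceil\log_2d\rceil$. There is a counter $Y_{ij}$ for each objective $i$ and each *layer* $j\in\{0,\dots,j^*\}$. The nodes over $w$ are $(w,z)$ and $(w,z,a,i)$, where $z$ is a register described below. The entry node has the initial value of $z$.

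At $(w,z)$, the agent selects an MOMDP action $a$. It then visits the nodes for $i=1,\dots,d$ in order. At the $i$th node, it selects a layer $j$ with $2^jc_i(w,a)\le\lambda$ and adds $2^jc_i(w,a)/\lambda$ to $Y_{ij}$. The last selection also executes $a$. If the agent quits earlier, $a$ is not executed. The total executed cost $C'$ therefore satisfies
$$C'_i\le\lambda\sum_j2^{-j}Y_{ij}.\tag{8}$$

For completeness, let $X$ be the accumulated cost of the episode, including the action now being selected. The benchmark continues only if $\|X\|\le\lambda$, which implies $X_i\le\lambda$. It selects the largest layer $j$ with $X_i\le2^{-j}\lambda$. As $X$ is nondecreasing over time, at every moment
$$Y_{ij}\le1,\qquad\text{and for }j<j^*:\quad Y_{ij}>0\ \Longrightarrow\ X_i>2^{-j-1}\lambda.\tag{9}$$

**Symmetric norms.** The register is a *profile* $\nu_0\le\dots\le\nu_{j^*}$ with entries in $\{1,2,4,\dots,2^{j^*}\}$, initially all $1$. There are at most $4^{j^*+1}=O(d^2)$ profiles. Let $\mathbf 1_k\in\mathbb R^d$ have $\min(k,d)$ leading ones and zeros elsewhere, and put
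$$u(\nu)=\sum_j2^{-j}\mathbf 1_{\nu_j}.$$
By evaluating the norm, we choose a set of *admissible* profiles that contains all those with $\|u(\nu)\|\le11$ and only those with $\|u(\nu)\|\le12$. The initial profile is admissible.

When selecting $a$, the agent may raise its profile coordinatewise to any admissible one. We add a counter $Y'_{jk}$ for each layer $j$ and each possible value $k$ of $\nu_j$. Whenever $Y_{ij}$ increases by $v$, the counter $Y'_{j\nu_j}$ increases by $v/\nu_j$.

*Completeness.* For $j<j^*$, let $n_j=|\{i:X_i>2^{-j-1}\lambda\}|$, and let $n_{j^*}=d$. The benchmark takes $\nu_j$ to be the least power of two that is at least $\max(1,n_j)$. These values are nondecreasing both in $j$ and over time. By (9), $\sum_iY_{ij}\le n_j\le\nu_j$ at every moment, so each $Y'_{jk}$ stays at most $1$.

It remains to check admissibility. Let $v=\sum_{j<j^*}2^{-j}\mathbf 1_{n_j}$. Summing a geometric series shows that $v_i$ is at most $4/\lambda$ times the $i$th largest entry of $X$, so $\|v\|\le4$. The vector $\sum_{j<j^*}2^{-j}\mathbf 1_{2n_j}$ has $i$th entry $v_{\lceil i/2\rceil}$, so its norm is at most $8$. Finally, $\mathbf 1_{\nu_j}\le\mathbf 1_1+\mathbf 1_{2n_j}$, and layer $j^*$ contributes norm at most $1$. Hence $\|u(\nu)\|\le2+8+1=11$.

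*Soundness.* Let $Y_{\max}$ be the largest counter and $\nu$ the profile when the plan quits. For each $j$, the vector $(Y_{ij})_i$ has entries at most $Y_{\max}$. Its sum is $\sum_kkY'_{jk}\le2\nu_jY_{\max}$, because only powers of two up to $\nu_j$ contribute. So its $k$ largest entries sum to at most $2Y_{\max}\min(k,\nu_j)$.

By (8), for every $k$, the sum of the $k$ largest entries of $C'$ is at most the corresponding sum for $2\lambda Y_{\max}u(\nu)$. The Ky Fan dominance principle [21] says that such domination between nonnegative vectors implies the same inequality for every monotone symmetric norm. Thus $\|C'\|\le24\lambda Y_{\max}$, and Lemma 1 gives quality $96(\beta+1)L$.

**The $\ell_p$ norm.** The register is an upper estimate of
$$S=\sum_{i,j}2^{-jp}Y_{ij},$$
initially $0$. Each increment of $S$ is rounded up to a multiple of $1/(Td)$, with error at most $2/(Td)$. A selection is allowed only if the register stays at most $2^{p+2}$.

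*Completeness.* By (9),
$$S\le\sum_i2(2X_i/\lambda)^p+d\,2^{-j^*p}\le2^{p+1}+1.$$
Rounding adds at most $2$, so the register stays within its limit.

*Soundness.* For nonnegative numbers $u_j$, define $s\ge0$ by $s^p=\sum_j2^{-jp}(e^{u_j}-1)$. Then $u_j\le\ln(1+(2^js)^p)$. For $s>0$, this gives
$$\sum_j2^{-j}u_j\le s\sum_j\frac{\ln(1+(2^js)^p)}{2^js}\le K_p\,s .$$
The constant $K_p$ depends only on $p$, because $\ln(1+t^p)/t$ is at most $t^{p-1}$ for $t\le1$ and at most $p\ln(2t)/t$ for $t\ge1$. The resulting inequality is trivial for $s=0$.

Apply it with $u_j=\eta Y_{ij}$ for each $i$. By (8) and Lemma 1,
$$\mathbb E\|C'\|_p^p\le\Big(\frac{K_p\lambda}\eta\Big)^p\sum_{i,j}2^{-jp}\,\mathbb E\big[e^{\eta Y_{ij}}-1\big]\le\Big(\frac{K_p\lambda}\eta\Big)^p\,2\eta\,\mathbb ES.$$
Since $S\le2^{p+2}$, Jensen's inequality gives $\mathbb E\|C'\|_p\le16K_p\,\eta^{1/p-1}\lambda=O(\beta^{1-1/p})\lambda$. ∎

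### B.2 Proof of Theorem 2

Take $b=\lceil2^{16/\delta}\rceil$, so that $\beta=O(\log^{1+\delta}d)$. Let $\alpha$ be the quality from Lemma 6. It suffices to obtain ratio $10\alpha$.

*Construction.* Compute $\lambda_0=\frac1d\min_\pi\mathbb E^\pi\|C\|_1$ by scalar value iteration. Then $\lambda_0\le\mathrm{OPT}$. If $\lambda_0=0$, return the minimizing policy and $A=0$. Otherwise let $\lambda_k=2^k\lambda_0$, and let $K$ be the first index with $\lambda_K\ge T\max_{w,a}\|c(w,a)\|_1$. This index is polynomial in $n$.

Set $J_K=0$. For $k=K-1,\dots,0$, build the stage model for budget $\lambda_k$. Give each node over $w$ the fee
$$\Phi_k(w)=\begin{cases}0&\text{if $w$ is terminal},\\ \lambda_{k+1}+J_{k+1}(w)&\text{otherwise}.\end{cases}$$
Run MSVI with tolerance $4\lambda_k$. Let $J_k(w)$ be the expected fee of the resulting plan at the entry node over $w$. By the proof of Lemma 4, each stage adds only polynomially many bits to the common denominator of the fees. The total time is $n^{O(b)}$.

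The policy $\hat\pi$ starts in stage $0$. When the plan of stage $k$ quits over a nonterminal node $w$, the policy enters stage $k+1$ at $w$. In stage $K$ it acts arbitrarily.

By construction, the expected sum of $\lambda_k$ over the stages entered is $\lambda_0+J_0(s_1,1)$. Conditional on the history at entry, the cost of stage $k$ has expected norm at most $\alpha\lambda_k$. This follows from soundness for $k<K$, and from the choice of $K$ for $k=K$. The triangle inequality gives
$$\mathbb E^{\hat\pi}\|C\|\le A:=\alpha\big(\lambda_0+J_0(s_1,1)\big).$$

*Comparison with the optimum.* Let $\pi^*$ be an optimal deterministic policy. For each of its histories $\tau$, ending at MOMDP node $w_\tau$, define
$$F_k(\tau)=\mathbb E^{\pi^*}\Big[\sum_{j=k}^{K-1}\lambda_j\,\mathbb 1[\|C\|>\lambda_j]\ \Big|\ \tau\Big].$$
We prove by downward induction on $k$ that
$$J_k(w_\tau)\le4F_k(\tau)+\lambda_k\quad\text{for all }\tau.\tag{10}$$
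This is clear for $k=K$. For $k<K$, take the benchmark that completeness provides from $\tau$. Each of its histories corresponds to a history $\hat\tau$ of $\pi^*$. We set $M=4F_k(\hat\tau)$ there, so $M$ is a martingale along the benchmark. At nonterminal $\hat\tau$, the induction hypothesis gives
$$\Phi_k(w_{\hat\tau})\le4F_{k+1}(\hat\tau)+4\lambda_k.$$

We check the remaining hypothesis of Theorem 1.

- At a live history, $F_k\ge F_{k+1}$, so $M\ge\Phi_k-4\lambda_k$.
- At a nonterminal leaf, $\|C\|>\lambda_k$ is certain. Hence $F_k=F_{k+1}+\lambda_k$ and $M\ge\Phi_k$.
- At a terminal leaf, $M\ge0=\Phi_k$.

Theorem 1 now gives (10).

The numbers $\lambda_j$ that are smaller than $\|C\|$ sum to at most $2\|C\|$. So $F_0\le2\,\mathrm{OPT}$ at the initial history, and
$$A\le\alpha(2\lambda_0+8\,\mathrm{OPT})\le10\alpha\cdot\mathrm{OPT}.\qquad∎$$

### B.3 Proof of Theorem 3

Let $\zeta=\epsilon/(6\alpha Td)$. Call a state-action pair *known* once it has been tried
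$$n_0=O\big(T^2\zeta^{-2}(|\mathcal S|+\log(|\mathcal S||\mathcal A|/\phi))\big)$$
times. For a known pair, the empirical model uses the observed cost and the first $n_0$ transitions. For any other pair, it uses a free self-loop.

By Hoeffding's inequality and a union bound over pairs and sets of states, with probability at least $1-\phi/2$ all the estimates are within total variation distance $\zeta/T$ of the truth. When they are, the true and empirical trajectories of any policy can be coupled to agree until an unknown pair is played, except with probability $\zeta$.

Before each episode, use scalar value iteration to maximize the empirical probability of playing an unknown pair. If this probability exceeds $2\zeta$, run the maximizing policy. It then plays an unknown pair with true probability at least $\zeta$. That can happen at most $|\mathcal S||\mathcal A|n_0$ times. By a Chernoff bound, exploration ends within $O((|\mathcal S||\mathcal A|n_0+\log(1/\phi))/\zeta)$ episodes, except with probability $\phi/2$.

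When exploration ends, the coupled trajectories of every policy agree entirely, including their costs, except with probability $3\zeta$. Since $\|C\|\le Td$, the value of each policy differs by at most $3\zeta Td$ between the two models. Applying Theorem 2 to the empirical model therefore gives a policy whose true value is at most
$$\alpha(\mathrm{OPT}+3\zeta Td)+3\zeta Td\le\alpha\cdot\mathrm{OPT}+\epsilon.\qquad∎$$
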